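\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\nuA}{\nu_{\mathcal{A}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{A Sharp Threshold for Global Optimality in Decentralized Team Deception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Threshold in Team Deception}
\institute{}
\maketitle

\begin{abstract}
A team of supervised agents can pursue a hidden task by deviating from its reference policies. We consider agents that act independently in Markov decision processes and must succeed with probability at least $\nuA\in(0,1)$. Choosing their least detectable policies is a non-convex problem. Its local minima are known to be global when one successful agent suffices and detectability is the largest Kullback-Leibler divergence among the agents.

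We extend this guarantee to tasks that need $k$ of the $n$ agents, and to every convex nondecreasing function of the $p$-th powers of the divergences, provided that $p\ge(1-\nuA)^{-1/2}$. For all $1\le k<n$ this threshold is exact: for any smaller $p\ge1$, the $\ell_p$ norm of the divergences can have non-global local minima. When the threshold is met and the problem is strictly feasible, a nearly linear number of exactly solved single-agent problems suffices to minimize a weighted $\ell_p$ norm to a given accuracy. Finally, for $p<2$ meeting the threshold, we show that $k$-out-of-$n$ tasks are the only monotone tasks involving all agents that have this guarantee.
\end{abstract}

\section{Introduction}

An intruder who takes over the components of a supervised system can use them for a new task, as long as their behavior stays close to what the supervisor assigned. A designer measures this risk by computing the least detectable way to complete the task. The computation has to be globally optimal. A solver that stops at a poor local minimum reports that the attack is easier to detect than it really is.

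We work in the model of Probine, Karabag, and Topcu~\cite{probine2024}. Each of $n$ agents acts in its own Markov decision process (MDP). The agents plan together and then act independently. The deviation of agent $i$ is the Kullback-Leibler (KL) divergence $K_i$ between its path distribution and that of its reference policy. The main theorem of~\cite{probine2024} concerns minimizing $\max_iK_i$ while at least one agent reaches a target with probability at least $\nuA$. It states that every local minimum is global, although the feasible set is not convex. That paper leaves other tasks and other measures of detectability open.

The proof in~\cite{probine2024} depends on the maximum. Under that objective, any agent may raise its divergence to the current worst value at no cost, so the team never trades one agent's deviation against another's. Such trades are unavoidable once the supervisor accumulates evidence from several agents. We determine for which $\ell_p$ norms the theorem survives them. Throughout, $\nuA\in(0,1)$ and $p\ge1$.

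We first consider \emph{quorum tasks}, in which at least $k$ agents must reach their targets. Theorem~\ref{the:main} shows that local minima are global for every convex nondecreasing function of $K_1^p,\ldots,K_n^p$ if
\begin{equation}\label{eq:threshold}
p^2(1-\nuA)\ge1.
\end{equation}
It also shows that, for every $k<n$, the statement fails for $\sum_iK_i^p$ when (\ref{eq:threshold}) fails. The threshold does not depend on $k$, $n$, or the MDPs. For example, the Euclidean norm has the guarantee up to $\nuA=3/4$, and the $\ell_{10}$ norm up to $\nuA=0.99$. For $\nuA<1$, the theorem of~\cite{probine2024} is the special case with $k=1$ and the maximum as the objective.

We then use the convexity behind this result for synthesis. Under (\ref{eq:threshold}) and strict feasibility, Theorem~\ref{the:algorithm} reduces the team problem to polynomially many single-agent problems, and to nearly linearly many for weighted $\ell_p$ norms. Last, we consider arbitrary monotone tasks in which every agent matters. For $p<2$ satisfying (\ref{eq:threshold}), Theorem~\ref{the:tasks} shows that only quorum tasks have the guarantee.

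\subsection{Related Work}
Our results connect deception in MDPs with reliability allocation and with the convexity of chance constraints.

\textbf{Deception and KL Divergence.}
Karabag, Ornik, and Topcu~\cite{karabag2019} show that single-agent synthesis is convex in the occupancy measure. The closest work to ours is~\cite{probine2024}, from which we take the team model and the idea of reducing synthesis to single-agent problems. Recent work on deceptive teams includes receding-horizon path planning~\cite{fang2026} and stealthy insiders who share one bound on the divergence of the joint run~\cite{manoharan2026}. For independent agents, that divergence is $\sum_iK_i$. This is our case $p=1$, which always violates (\ref{eq:threshold}).

\textbf{Reliability Allocation.}
The success probability of a quorum task is the reliability of a $k$-out-of-$n$ system. Classical results compare unequal and equal component probabilities~\cite{hoeffding1956}, or give conditions under which identical components should receive equal investment~\cite{derman1974}. Our agents have different convex costs, so we need convexity of the whole feasible set.

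\textbf{Chance Constraints and Hidden Convexity.}
Aggregate chance constraints for populations of MDP agents have been handled by sequential convex approximation~\cite{fu2026}. Changing variables to expose convexity is a known technique~\cite{fatkhullin2023}. Generalized concavity also yields probability thresholds for the convexity of chance constraints~\cite{henrion2008,laguel2021}. Those results give convexity at high probability levels, whereas (\ref{eq:threshold}) bounds the level from above.

\textbf{Sums of Bernoulli Variables.}
Second derivatives of the law of a Bernoulli sum are central to work on the Shepp-Olkin problem~\cite{hillion2017,wang2026}. Related matrices of symmetric polynomials occur in covariance bounds for fixed-size sampling~\cite{cesari2026}. Our proof uses an inequality of Marcus and Lopes~\cite{marcus1957}. It also uses the secular equation for a diagonal matrix restricted to a hyperplane~\cite{golub1973}, whose eigenvectors turn out to diagonalize the Hessian of the success probability on its tangent space.

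\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\ldots,n\}$. Powers and products of vectors are taken coordinatewise.

\textbf{Markov Decision Processes.}
Agent $i$ has a finite MDP with transition function $P_i$, a set $R_i$ of absorbing target states, and a stationary reference policy $\pi_i^{\mathcal S}$. We use the occupancy measure formulation of~\cite{karabag2019,probine2024}. Delete every action that can cause a state transition of reference probability zero, since using it makes the divergence infinite. Let $S_{d,i}$ be the set of states that are transient under $\pi_i^{\mathcal S}$, and let $X_i$ be the polyhedron of nonnegative solutions $\x_i=(x_{s,a})$ of the flow equations on $S_{d,i}$.

Put $x_{s,q}=\sum_ax_{s,a}P_i(s,a,q)$, and let $\pi^{\mathcal S}_{s,q}$ be the reference transition probability. The divergence is
\[
K_i(\x_i)=\sum_{s\in S_{d,i}}\sum_q x_{s,q}\log\frac{x_{s,q}}{\pi^{\mathcal S}_{s,q}\sum_ax_{s,a}}.
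\]
The reachability probability $\nu_i(\x_i)$ is the total flow into $R_i$, including any initial mass there. We use three facts about this formulation~\cite{karabag2019}.
\begin{enumerate}
\item The map $\nu_i:X_i\to[0,1]$ is affine, and $K_i:X_i\to[0,\infty)$ is convex.
\item The occupancy measure $\x_i^{\mathcal S}\in X_i$ of the reference policy has $K_i(\x_i^{\mathcal S})=0$.
\item Let $\bar\nu_i=\max_{X_i}\nu_i$. For $s\in[0,\bar\nu_i]$, the \emph{single-agent problem}
\begin{equation}\label{eq:single}
D_i(s)=\min\{K_i(\x_i):\x_i\in X_i,\ \nu_i(\x_i)\ge s\}
\end{equation}
has a solution. It yields a stationary policy with the least KL divergence among policies that reach $R_i$ with probability at least $s$.
\end{enumerate}

\textbf{Elementary Symmetric Polynomials.}
For $w\in(0,\infty)^n$, let $e_m=e_m(w)$ be the elementary symmetric polynomial of degree $m$. We set $e_0=1$, and $e_m=0$ for $m<0$ or $m>n$. Superscripts denote deleted variables, so that
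\[
e_m=e_m^i+w_ie_{m-1}^i,\qquad \sum_iw_ie_{m-1}^i=me_m,\qquad \sum_ie_m^i=(n-m)e_m.
\]
Newton's inequalities~\cite{hardy1952} state that
\begin{equation}\label{eq:newton}
e_m^2\ge\frac{m+1}{m}\cdot\frac{n-m+1}{n-m}\,e_{m-1}e_{m+1},\qquad 1\le m<n.
\end{equation}
In particular, the sequence $(e_m)$ is log-concave. The Marcus-Lopes inequality~\cite{marcus1957} states that $e_{m+1}/e_m$ is concave on $(0,\infty)^n$ for $1\le m<n$. This holds trivially for $m=n$ as well.

\section{Problem Formulation}\label{sec:formulation}

A \emph{task} is a family $\T$ of subsets of $[n]$ that is closed under taking supersets. The team succeeds if the set of agents who reach their targets lies in $\T$. As the agents are independent, the success probability is
\[
f(\nu)=\sum_{I\in\T}\ \prod_{i\in I}\nu_i\prod_{i\notin I}(1-\nu_i),
\]
which is nondecreasing in each $\nu_i$. For $k\in[n]$, the \emph{quorum task} $\T_k$ consists of all sets of size at least $k$. The disjunctive task of~\cite{probine2024} is $\T_1$.

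\smallskip\noindent\textbf{Running Example.}
A delivery drone makes one decision. It either lands at the intruder's site, which is its target, or flies on to another absorbing state. Its reference policy lands with probability $e^{-M_i}$, where $M_i>0$. We call this a \emph{one-step agent}. Its occupancy measure is determined by its landing probability $\nu_i\in[0,1]$, and
\begin{equation}\label{eq:onestep}
K_i=M_i\nu_i+\nu_i\log\nu_i+(1-\nu_i)\log\frac{1-\nu_i}{1-e^{-M_i}}.
\end{equation}
We also use \emph{passive agents}, which have a single action, a fixed reachability probability, and zero divergence.

\subsection{Norm-Based Deceptive Policy Synthesis}

For $p\ge1$, a \emph{detectability measure of order $p$} is a function
\[
J(\x)=\Phi\big(K_1(\x_1)^p,\ldots,K_n(\x_n)^p\big),
\]
where $\Phi:\mathbb R^n\to\mathbb R$ is convex and nondecreasing in each coordinate. Examples are $\sum_iV_iK_i^r$ with $r\ge p$ and weights $V_i\ge0$, the sum of the $m$ largest values of $K_i^p$, and $\max_iK_i^p$. A strictly increasing transformation of $J$ has the same local and global minima. The definition therefore covers every weighted $\ell_r$ norm with $p\le r\le\infty$.

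\begin{problem}\label{prob:main}
(\textit{Norm-Based Deceptive Policy Synthesis})
Given the agents' MDPs, targets, and reference policies, a task $\T$, a measure $J$ of order $p$, and $\nuA\in(0,1)$, solve
\begin{align*}
\inf_{\x\in X_1\times\cdots\times X_n}\quad & J(\x)\\
\textrm{subject to}\quad & f\big(\nu_1(\x_1),\ldots,\nu_n(\x_n)\big)\ge\nuA.
\end{align*}
\end{problem}
As in~\cite{probine2024}, local minima are taken in the space of occupancy measures. Since $f$ and $\Phi$ are nondecreasing, the third fact in Section~\ref{sec:prelim} shows that optimizing over tuples of policies gives the same optimal value.

\smallskip\noindent\textbf{Running Example (continued).}
Take two drones with $M_1=M_2=M$, the task $\T_1$, and $\nuA=0.96$. For large $M$, the measure $K_1^p+K_2^p$ is close to $M^p(\nu_1^p+\nu_2^p)$. Both $(0.8,0.8)$ and $(0.96,0)$ are feasible. For $p=2$, their limiting scaled costs are $1.28$ and $0.9216$. The team thus prefers to place most of the task on one drone, and a local search may commit to either one.

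\section{Deceptive Policy Synthesis for Quorum Tasks}\label{sec:quorum}

We show that Problem~\ref{prob:main} becomes convex in the $p$-th powers of the reachability probabilities. The main step is a bound on the curvature of the level sets of $f$.

\begin{proposition}\label{prop:curvature}
Let $\T=\T_k$ with $k\in[n]$, and let $\nu\in(0,1)^n$. Every $\delta\in\mathbb R^n$ with $\nabla f(\nu)\cdot\delta=0$ satisfies
\begin{equation}\label{eq:curvature}
\delta^\top\nabla^2f(\nu)\,\delta\le\left(\frac1{\sqrt{1-f(\nu)}}-1\right)\sum_{i=1}^n\frac{\partial_if(\nu)}{\nu_i}\,\delta_i^2.
\end{equation}
\end{proposition}
We prove Proposition~\ref{prop:curvature} in Section~\ref{sec:curvatureProof} of the appendix. The proof computes the eigenvalues of the left side relative to the sum on the right, and then bounds them by induction on the number of agents.

The substitution $y=\nu^p$ subtracts $p-1$ times that sum from the second derivative. This gives the next result.

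\begin{proposition}\label{prop:convex}
Let $\T=\T_k$ with $k\in[n]$, and assume (\ref{eq:threshold}). For every $c\le\nuA$, the set $\{y\in[0,1]^n:f(y^{1/p})\ge c\}$ is convex.
\end{proposition}

The substitution could destroy the convexity of the objective. It does not, because each agent can mix in its reference policy, which has zero divergence.

\begin{proposition}\label{prop:path}
Let $p\ge1$ and $\x_i,\x_i'\in X_i$. There is a continuous path $\x_i(t)$ in $X_i$, $t\in[0,1]$, from $\x_i$ to $\x_i'$ such that
\begin{align*}
\nu_i(\x_i(t))^p&\ge(1-t)\,\nu_i(\x_i)^p+t\,\nu_i(\x_i')^p,\\
K_i(\x_i(t))^p&\le(1-t)\,K_i(\x_i)^p+t\,K_i(\x_i')^p.
\end{align*}
\end{proposition}

Together these propositions give the positive part of our main result.

\begin{theorem}\label{the:main}
Let $\T=\T_k$ with $k\in[n]$, let $\nuA\in(0,1)$, and let $p\ge1$.
\begin{enumerate}
\item[(i)] If $p^2(1-\nuA)\ge1$, then for all agents and every measure $J$ of order $p$, every local minimum of Problem~\ref{prob:main} is global. Moreover, any two feasible points $\x,\x'$ are joined by a continuous feasible path with $J(\x(t))\le(1-t)J(\x)+tJ(\x')$.
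\item[(ii)] If $p^2(1-\nuA)<1$ and $k<n$, there are agents with at most three states each for which Problem~\ref{prob:main} with $J=\sum_iK_i^p$ has a local minimum that is not global.
\end{enumerate}
\end{theorem}
Section~\ref{sec:optimalityProofs} contains the proofs of Propositions~\ref{prop:convex} and~\ref{prop:path} and of Theorem~\ref{the:main}. Part (i) uses only the first two facts of Section~\ref{sec:prelim}. It therefore holds for any nonnegative convex deviation measure that vanishes at the reference policy.

\smallskip\noindent\textbf{Running Example (continued).}
For $\nuA=0.96$, the threshold is $p=5$. For every $p<5$, some choice of $M_1$ and $M_2$ produces a non-global local minimum. For $p\ge5$ there is none, even if we add drones, change their dynamics, or require several landings.

\smallskip
We now turn to synthesis. For $y\in[0,1]^n$, define
\begin{gather*}
F(y)=f(\bar\nu\,y^{1/p}),\qquad c_i(y_i)=D_i\big(\bar\nu_iy_i^{1/p}\big)^p,\\
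\hat J(y)=\Phi\big(c_1(y_1),\ldots,c_n(y_n)\big).
\end{gather*}
By monotonicity, the optimal value $J^*$ of Problem~\ref{prob:main} is the infimum of $\hat J$ over $Y=\{y\in[0,1]^n:F(y)\ge\nuA\}$. Under (\ref{eq:threshold}), the set $Y$ is convex by Proposition~\ref{prop:convex}. Applying Proposition~\ref{prop:path} to solutions of (\ref{eq:single}) shows that each $c_i$ is convex, and hence so is $\hat J$.

Let $\gamma=f(\bar\nu)-\nuA$ be the feasibility margin, and let $R=\hat J(\mathbf 1)-\hat J(\mathbf 0)$ be the range of the objective. Algorithm~\ref{alg:ellipsoid} applies the ellipsoid method~\cite{grotschel1988} to this $n$-dimensional convex problem.

\begin{algorithm}[t]
\caption{Norm-based deceptive policy synthesis}\label{alg:ellipsoid}
\begin{algorithmic}[1]
\State $E\gets$ the smallest ball containing $[0,1]^n$
\For{$\lceil2n(n+1)\log(2Rn^{3/2}/(\gamma\varepsilon))\rceil$ iterations}
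\State $y\gets$ the center of $E$
\If{$y\notin(0,1)^n$}
\State $d\gets$ the outer normal of a facet of the cube that $y$ lies on or beyond
\ElsIf{$F(y)<\nuA$}
\State $d\gets-\nabla F(y)$
\Else
\State solve (\ref{eq:single}) with $s=\bar\nu_iy_i^{1/p}$ for each $i$, and record the policies
\State $d\gets$ a subgradient of $\hat J$ at $y$; leave the loop if $d=0$
\EndIf
\State $E\gets$ the smallest ellipsoid containing $\{y'\in E:d\cdot(y'-y)\le0\}$
\EndFor
\State \Return the recorded policies with the least value of $J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the:algorithm}
Let $\T=\T_k$ and $n\ge2$, and assume (\ref{eq:threshold}), $\gamma>0$, and $0<\varepsilon<R$. Suppose that each single-agent problem is solved exactly, together with a Lagrange multiplier when $s<\bar\nu_i$, and that values and subgradients of $\Phi$ are available.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:ellipsoid} returns feasible policies with $J\le J^*+\varepsilon$. It takes $\mathcal O\big(n^2\log\frac{nR}{\gamma\varepsilon}\big)$ iterations, each with at most $n$ single-agent problems.
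\item[(ii)] If $J=\sum_iV_iK_i^p$ with $V_i\ge0$, such policies can be found with $\mathcal O\big(n\log\frac{nR}{\gamma\varepsilon}\big)$ single-agent problems in total.
\end{enumerate}
\end{theorem}
Part (ii) applies the method of Dong et al.~\cite{dong2022} to the same convex problem. It counts only single-agent problems, which are the only steps that involve the MDPs. Up to the argument of the logarithm, this count matches that of the bisection in~\cite{probine2024} for the maximum. The proof is in Section~\ref{sec:optimalityProofs}.

\subsection{On Smoothing the Worst-Case Objective}
The gradient method proposed in~\cite{probine2024} for reference policy synthesis needs a smooth substitute for $\max_iK_i$. The $\ell_p$ norm is a natural choice, as it lies between the maximum and $n^{1/p}$ times the maximum. Theorem~\ref{the:main} identifies the exponents that keep the agents' problem free of non-global local minima. In particular, for a quorum task and
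\[
p\ge\max\Big\{(1-\nuA)^{-1/2},\ \frac{\log n}{\log(1+\varepsilon)}\Big\},
\]
every local minimum of the smoothed problem has worst-case divergence within a factor $1+\varepsilon$ of optimal.

\section{Deceptive Policy Synthesis for General Tasks}\label{sec:tasks}

A task may also give agents different roles. One drone might have to jam a sensor while either of two others lands. Alternatively, one drone might do alone what two others can only do together. We write these tasks as $a\wedge(b\vee c)$ and $a\vee(b\wedge c)$.

Agent $i$ is \emph{relevant} if $I\notin\T$ and $I\cup\{i\}\in\T$ for some set $I$. A \emph{restriction} of $\T$ is a task obtained by fixing the outcomes of some agents. The next statement is in the spirit of forbidden-minor descriptions of matroids~\cite{cordovil1991}, and we prove it directly.

\begin{proposition}\label{prop:minors}
A task in which every agent is relevant is a quorum task, or it has a restriction of the form $a\wedge(b\vee c)$ or $a\vee(b\wedge c)$.
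\end{proposition}

The first restriction allows non-global local minima for every finite $p$, and the second allows them for every $p<2$. Hence Theorem~\ref{the:main}(i) does not extend to any other task of this kind.

\begin{theorem}\label{the:tasks}
Let $\T$ be a task in which every agent is relevant. Let $\nuA\in(0,1)$ and $1\le p<2$ satisfy (\ref{eq:threshold}), and let $J=\sum_iK_i^p$. Every local minimum of Problem~\ref{prob:main} is global for all choices of agents if and only if $\T$ is a quorum task.
\end{theorem}
We prove both statements in Section~\ref{sec:taskProofs}.

\section{Conclusion}
For independent agents and $k$-out-of-$n$ tasks with $k<n$, we found the exact range of $\ell_p$ norms for which local minima of deceptive policy synthesis are always global, namely $p\ge(1-\nuA)^{-1/2}$. In this range the problem has a convex reformulation with one variable per agent. For $p<2$, we also showed that other monotone tasks involving all agents lack the guarantee.

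We give no algorithm below the threshold, a range that includes the total divergence $\sum_iK_i$. For $p\ge2$, we also leave open the exact thresholds of tasks that are not quorum tasks.

\section{Appendix}
\subsection{Curvature of the Success Probability}\label{sec:curvatureProof}

Fix $0<w_1<\cdots<w_n$ and $k\in[n]$. Later, $w_i$ will be the odds $\nu_i/(1-\nu_i)$. Put
\[
a_i=w_ie_{k-1}^i>0,\qquad \rho=\frac{e_{k-2}}{e_{k-1}},\qquad \alpha=\frac{e_k}{e_{k-1}},\qquad \beta=\frac{e_{k+1}}{e_k},
\]
and $j=n-k+1$. Let $H^m$ be the matrix with zero diagonal and off-diagonal entries $H^m_{il}=w_iw_le_{m-2}^{il}$.

The function $\tau\mapsto\sum_ia_i/(w_i-\tau)$ increases from $-\infty$ to $\infty$ on each interval $(w_r,w_{r+1})$, with positive derivative. It thus has one simple zero in each interval. We call these $n-1$ zeros the \emph{roots}. For a root $\tau$, define
\begin{gather*}
z_i=\frac1{w_i-\tau},\qquad \theta=k-\sum_iw_iz_i,\qquad \kappa=\tau\theta,\\
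h_m=\sum_iw_ie_{m-1}^iz_i,\qquad g_m=\sum_iw_ie_{m-1}^iz_i^2.
\end{gather*}
The identity $e_m^i+\tau e_{m-1}^i=e_m-(w_i-\tau)e_{m-1}^i$ gives
\begin{equation}\label{eq:rec}
h_{m+1}+\tau h_m=e_m\Big(\sum_iw_iz_i-m\Big),\qquad
g_{m+1}+\tau g_m=e_m\sum_iw_iz_i^2-h_m.
\end{equation}
These recurrences hold whether or not $\tau$ is a root. At a root, $h_k=0$, and so
\begin{equation}\label{eq:atroot}
\tau h_{k-1}=(1-\theta)e_{k-1},\quad h_{k+1}=-\theta e_k,\quad h_{k+2}=\kappa e_k-(1+\theta)e_{k+1}.
\end{equation}

\begin{lemma}\label{lem:eigen}
For every root and every $i\in[n]$,
\[
(H^kz)_i=-(1-\theta)a_iz_i,\qquad (H^{k+1}z)_i=-\kappa a_iz_i-\theta a_i.
\]
In particular, $z^\top H^kz=-(1-\theta)g_k$ and $z^\top H^{k+1}z=-\kappa g_k$.
\end{lemma}
\begin{proof}
Let $h_m^i=\sum_{l\ne i}w_le_{m-1}^{il}z_l$, so that $(H^mz)_i=w_ih_{m-1}^i$. The equation $h_k=0$ reads
\[
h_k^i+w_ih_{k-1}^i=-a_iz_i.
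\]
The first recurrence in (\ref{eq:rec}), with $m=k-1$ and with $w_i$ deleted, reads
\[
h_k^i+\tau h_{k-1}^i=(1-\theta)e_{k-1}^i-a_iz_i.
\]
Subtracting gives $h_{k-1}^i=-(1-\theta)e_{k-1}^iz_i$, and then $h_k^i=-\theta a_iz_i$. Multiply both by $w_i$ and use $w_iz_i=1+\tau z_i$. The last claims follow from $a\cdot z=h_k=0$. \qed
\end{proof}

\begin{lemma}\label{lem:two}
Every root satisfies $0\le\theta\le1$, $\ \theta+\rho\kappa\le1$, and $\kappa\le\beta(1+\theta)$.
\end{lemma}
\begin{proof}
For $i>l$, log-concavity gives
\[
e_m^ie_{m-1}^l-e_m^le_{m-1}^i=(w_l-w_i)\big((e_{m-1}^{il})^2-e_m^{il}e_{m-2}^{il}\big)\le0.
\]
Hence, for $m\ge k$, the ratio $e_m^i/e_{k-1}^i$ is nonincreasing in $i$. If $\tau\in(w_r,w_{r+1})$, then $z_i<0$ for $i\le r$ and $z_i>0$ for $i>r$. Since $a\cdot z=0$,
\[
h_{m+1}=\sum_ia_iz_i\left(\frac{e_m^i}{e_{k-1}^i}-\frac{e_m^r}{e_{k-1}^r}\right)\le0.
\]
By (\ref{eq:atroot}), the cases $m=k$ and $m=k+1$ give $\theta\ge0$ and $\kappa\le\beta(1+\theta)$.

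Next, let $u=1/w$. Passing to complementary subsets gives
\[
a=e_n(w)\nabla e_j(u),\quad H^{k+1}=e_n(w)\nabla^2e_j(u),\quad H^k=e_n(w)\nabla^2e_{j+1}(u),
\]
and $\rho=e_{j+1}(u)/e_j(u)$. The derivative of $e_j$ at $u$ in the direction $z$ vanishes. The second derivative of $e_{j+1}/e_j$ in that direction is therefore a positive multiple of
\[
z^\top(H^k-\rho H^{k+1})z=(\theta+\rho\kappa-1)g_k.
\]
The Marcus-Lopes inequality gives $\theta+\rho\kappa\le1$. As $\kappa\ge0$, also $\theta\le1$. \qed
\end{proof}

We need one more inequality to obtain the exact constant.

\begin{lemma}\label{lem:flow}
Every root satisfies $\kappa(1+\theta)\le\alpha$.
\end{lemma}
\begin{proof}
Let $\Psi=\kappa(1+\theta)/\alpha$. We fix $k$ and use induction on $n\ge k$. If $n=k$, then $h_{k+1}=0$, so $\theta=0$ and $\Psi=0$. Now let $n>k$, so that $j\ge2$ and $\beta>0$.

Replace every $w_i$ by $w_i+t$, for $t>-w_1$, and follow the root in the $r$-th interval. This root is simple, so it depends smoothly on $t$. Dots denote derivatives in $t$. In Steps 1 to 3, all quantities are evaluated at the shifted variables. We show that $\dot\Psi<0$ whenever $\Psi>1$.

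\textit{Step 1: two estimates.} By Lemma~\ref{lem:eigen} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
g_{k+1}-\kappa g_k=\sum_{|I|=k+1}\Big(\prod_{i\in I}w_i\Big)\Big(\sum_{i\in I}z_i\Big)^2\ge\frac{h_{k+1}^2}{e_{k+1}}=\frac{\theta^2e_k}{\beta}.
\end{equation}
With the second recurrence in (\ref{eq:rec}) at $m=k$, this gives
\begin{equation}\label{eq:est1}
\sum_iw_iz_i^2\ge(\kappa+\tau)\frac{g_k}{e_k}+\frac{\theta^2}{\beta}.
\end{equation}
Also, $e_ke_{k-1}^i-e_{k-1}e_k^i=w_i\big((e_{k-1}^i)^2-e_k^ie_{k-2}^i\big)\ge0$. Thus $g_{k+1}\le\alpha g_k$, and (\ref{eq:cs}) gives
\begin{equation}\label{eq:est2}
\theta^2e_k\le\beta(\alpha-\kappa)g_k.
\end{equation}

\textit{Step 2: derivatives.} Write $\dot\tau=1+v$, so that $\dot z_i=vz_i^2$. We have $\dot e_m=(n-m+1)e_{m-1}$, and likewise $\dot a_i=e_{k-1}^i+jw_ie_{k-2}^i$. Differentiating $h_k=0$ gives
\[
vg_k+\sum_ie_{k-1}^iz_i+jh_{k-1}=0.
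\]
From $\tau z_i=w_iz_i-1$ we get $\tau\sum_ie_{k-1}^iz_i=h_k-je_{k-1}=-je_{k-1}$. With (\ref{eq:atroot}), it follows that
\begin{equation}\label{eq:v}
v=\frac{j\theta e_{k-1}}{\tau g_k}=\frac{j\theta e_k}{\alpha\tau g_k}\ge0.
\end{equation}
Next, $\dot\theta=-\sum_iz_i-v\sum_iw_iz_i^2$ and $\tau\sum_iz_i=-(j-1+\theta)$. By (\ref{eq:v}), we have $\tau v(\kappa+\tau)g_k/e_k=j\Psi$. So (\ref{eq:est1}) gives
\begin{equation}\label{eq:thetadot}
\tau\dot\theta\le-(1-\theta)-j(\Psi-1)-v\theta\kappa/\beta.
\end{equation}
Finally, $\dot\alpha=j-(j+1)\alpha\rho$. Lemma~\ref{lem:two} gives $\rho\kappa\le1-\theta$, and so
\begin{equation}\label{eq:alphadot}
\Psi\dot\alpha=j\Psi-(j+1)\rho\kappa(1+\theta)\ge j\Psi-(j+1)(1-\theta^2).
\end{equation}

\textit{Step 3: the sign of $\dot\Psi$.} Suppose $\Psi>1$, so that $\theta>0$. Differentiating $\alpha\Psi=\tau\theta(1+\theta)$ gives
\[
\alpha\dot\Psi=(1+v)\theta(1+\theta)+(1+2\theta)\tau\dot\theta-\Psi\dot\alpha.
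\]
Substituting (\ref{eq:thetadot}) and (\ref{eq:alphadot}), and using $\Psi>1$, we obtain
\begin{equation}\label{eq:psidot}
\alpha\dot\Psi<-(j-2)\theta^2+v\theta B,\qquad B=1+\theta-(1+2\theta)\frac{\kappa}{\beta}.
\end{equation}
We have $\kappa>\alpha/(1+\theta)$, and (\ref{eq:newton}) gives $\alpha/\beta\ge j/(j-1)$. Therefore
\[
B\le\frac1{1+\theta}\left(\theta^2-\frac{1+2\theta}{j-1}\right).
\]
If $j\le4$, then $B\le0$, because $3\theta^2\le1+2\theta$ on $[0,1]$. If $j\ge5$, we use $B\le1/2$. As $\Psi>1$ means $\alpha-\kappa<\kappa\theta$, (\ref{eq:est2}) gives $e_k/g_k\le\beta\tau$. Then (\ref{eq:v}) gives $v\le j\theta\beta/\alpha\le j\theta$, and so $v\theta B\le j\theta^2/2\le(j-2)\theta^2$. In both cases, (\ref{eq:psidot}) gives $\dot\Psi<0$.

\textit{Step 4: removing an agent.} Suppose $\Psi(0)>1$. By Step 3 and continuity, $\Psi(t)\ge\Psi(0)$ for all $t\in(-w_1,0]$. Let $t\downarrow-w_1$. Then $a_1\to0$. Since $k\le n-1$, the quantities $\alpha,a_2,\ldots,a_n$ have positive finite limits.

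If $r=1$, the equation $h_k=0$ gives
\[
\frac{a_1}{\tau-(w_1+t)}=\sum_{i\ge2}a_iz_i\ge\frac{a_n}{w_n+t}.
\]
Hence $\tau\to0$, and $\Psi\to0$ because $\theta\in[0,1]$. If $r\ge2$, the root converges to the corresponding simple root for the $n-1$ variables $w_2-w_1,\ldots,w_n-w_1$. The values of $\theta$ and $\alpha$ converge to their values for those variables. By induction, the limit of $\Psi$ is at most $1$. Both cases contradict $\Psi(t)\ge\Psi(0)>1$. \qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:curvature}.}
All partial derivatives of $f$ are positive on $(0,1)^n$, so the tangent hyperplane varies continuously with $\nu$. By continuity and symmetry, we may assume $\nu_1<\cdots<\nu_n$.

Let $w_i=\nu_i/(1-\nu_i)$ and $Q=\prod_i(1-\nu_i)$. Exactly $m$ agents succeed with probability $Qe_m$. The derivative $\partial_if$ is the probability that exactly $k-1$ agents other than $i$ succeed. For $i\ne l$, the derivative $\partial_i\partial_lf$ is the probability that exactly $k-2$ of the remaining agents succeed, minus the probability that exactly $k-1$ do. Also $\partial_i^2f=0$. With $\delta_i=\nu_i\zeta_i$, we therefore have
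\begin{gather*}
\nabla f\cdot\delta=Q\,a\cdot\zeta,\qquad \sum_i\frac{\partial_if}{\nu_i}\delta_i^2=Q\sum_ia_i\zeta_i^2,\\
\delta^\top\nabla^2f\,\delta=Q\,\zeta^\top(H^k-H^{k+1})\zeta.
\end{gather*}

Let $z$ and $z'$ belong to distinct roots $\tau$ and $\tau'$. Since $z_iz_i'=(z_i-z_i')/(\tau-\tau')$, we have $\sum_ia_iz_iz_i'=0$. The $n-1$ vectors $z$ thus form a basis of the hyperplane $a\cdot\zeta=0$, orthogonal for the weights $a_i$. By Lemma~\ref{lem:eigen}, every $\zeta$ in this hyperplane satisfies
\[
\zeta^\top(H^k-H^{k+1})z=(\mu-1)\sum_ia_i\zeta_iz_i,\qquad \mu=\theta+\kappa.
\]
It remains to show that $\mu\le(1-f)^{-1/2}$ for every root.

We may assume $\mu>1$. Lemma~\ref{lem:two} gives $\mu-1\le(1-\rho)\kappa$, so $\rho<1$. It also gives $\mu+1\le(1+\theta)(1+\beta)$. By Lemma~\ref{lem:flow},
\[
\mu^2-1\le(1-\rho)\,\alpha\,(1+\beta)=(1-\rho)\,\frac{e_k+e_{k+1}}{e_{k-1}}.
\]
Log-concavity gives $e_{k-1-m}\le\rho^me_{k-1}$ for $m\ge0$, so $1-f\le Qe_{k-1}/(1-\rho)$. Moreover, $f\ge Q(e_k+e_{k+1})$. Hence $\mu^2-1\le f/(1-f)$, which is the claim. \qed

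\subsection{Global Optimality and Synthesis}\label{sec:optimalityProofs}

\paragraph{Proof of Proposition~\ref{prop:convex}.}
Take distinct $y,y'\in(0,1)^n$. Let $\nu(t)=((1-t)y+ty')^{1/p}$ and $\varphi(t)=f(\nu(t))$. We claim that
\begin{equation}\label{eq:quasi}
\varphi(t)\ge\min\{\varphi(0),\varphi(1),\nuA\},\qquad t\in[0,1].
\end{equation}
Otherwise $\varphi$ has an interior minimum, at which $\varphi<\nuA$, $\varphi'=0$, and $\varphi''\ge0$. At this point let $\delta=d\nu/dt\ne0$. Since $d^2\nu_i/dt^2=-(p-1)\delta_i^2/\nu_i$, Proposition~\ref{prop:curvature} gives
\[
\varphi''\le\big((1-\varphi)^{-1/2}-p\big)\sum_i\frac{\partial_if}{\nu_i}\delta_i^2.
\]
The right side is negative by (\ref{eq:threshold}), a contradiction. By continuity, (\ref{eq:quasi}) holds for all $y,y'\in[0,1]^n$, and the proposition follows. \qed

\paragraph{Proof of Proposition~\ref{prop:path}.}
Let $(s,K)$ and $(s',K')$ be the reachability probabilities and divergences of $\x_i$ and $\x_i'$. Define
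\[
s(t)=\big((1-t)s^p+t{s'}^p\big)^{1/p},\qquad K(t)=\big((1-t)K^p+t{K'}^p\big)^{1/p}.
\]
We need a path with probability at least $s(t)$ and divergence at most $K(t)$. If $s=s'$, the straight segment works, because $(1-t)K+tK'\le K(t)$.

Let $s\ne s'$, and let $\ell(r)=br+b_0$ be the line through $(s,K)$ and $(s',K')$. Parametrize the segment from $\x_i$ to $\x_i'$ so that its probability at time $t$ is $s(t)$. By convexity, its divergence is at most $\ell(s(t))$. This settles the case $\ell\equiv0$. Otherwise $\ell$ is positive strictly between $s$ and $s'$. On the corresponding interval, the function $\psi(y)=\ell(y^{1/p})^p$ has derivative
\[
\psi'(y)=b\,\big(b+b_0y^{-1/p}\big)^{p-1}.
\]

\textit{Case 1: $bb_0\le0$.} Then $\psi'$ is nondecreasing, so $\psi$ is convex and $\ell(s(t))\le K(t)$. The parametrized segment is the required path.

\textit{Case 2: $bb_0>0$.} As $K\ge0$, both $b$ and $b_0$ are positive, and so are $K$ and $K'$. Now $\psi$ is concave, so $K(t)\le\ell(s(t))$. The vectors $(s,K)$ and $(s',K')$ are independent, since $sK'-s'K=b_0(s-s')$. We may thus write
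\[
(s(t),K(t))=\lambda_0(t)\,(s,K)+\lambda_1(t)\,(s',K')
\]
with unique continuous coefficients. The ratio $s(t)/K(t)$ lies between $s/K$ and $s'/K'$, so $\lambda_0,\lambda_1\ge0$. Also $(\lambda_0+\lambda_1)b_0=K(t)-bs(t)\le b_0$, so $\lambda_0+\lambda_1\le1$. The path
\[
\x_i(t)=\lambda_0\x_i+\lambda_1\x_i'+(1-\lambda_0-\lambda_1)\x_i^{\mathcal S}
\]
has the required properties, because $\nu_i(\x_i^{\mathcal S})\ge0$ and $K_i(\x_i^{\mathcal S})=0$. \qed

\paragraph{Proof of Theorem~\ref{the:main}(i).}
Let $\x$ and $\x'$ be feasible, and move every agent along the path of Proposition~\ref{prop:path}. The joint path is feasible by Proposition~\ref{prop:convex} and the monotonicity of $f$. Since $\Phi$ is nondecreasing and convex, $J(\x(t))\le(1-t)J(\x)+tJ(\x')$. If $\x$ is not a global minimum, choose $\x'$ with $J(\x')<J(\x)$. Then $J(\x(t))<J(\x)$ for all $t>0$, so $\x$ is not a local minimum. \qed

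\medskip
Our negative results all use the following construction. Consider a team of one-step and passive agents. Let $Z$ be the compact set of feasible landing probabilities of the one-step agents.

\begin{lemma}\label{lem:trap}
Let $W\subseteq U\subseteq Z$ be nonempty compact sets with $U\setminus W$ relatively open in $Z$. Suppose that $J_\infty=\sum_iV_i\nu_i^p$, summed over the one-step agents with weights $V_i>0$, satisfies
\begin{equation}\label{eq:trap}
\min_ZJ_\infty<\min_UJ_\infty<\min_WJ_\infty.
\end{equation}
Then, for some parameters $M_i$, Problem~\ref{prob:main} with $J=\sum_iK_i^p$ has a local minimum that is not global.
\end{lemma}
\begin{proof}
Set $M_i=MV_i^{1/p}$. By (\ref{eq:onestep}), $J/M^p\to J_\infty$ uniformly as $M\to\infty$, and $Z$ does not depend on $M$. For large $M$, the inequalities (\ref{eq:trap}) therefore hold for $J$. A minimizer of $J$ over $U$ then lies in $U\setminus W$, so it is a local minimum on $Z$. By the first inequality it is not global. \qed
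\end{proof}

\paragraph{Proof of Theorem~\ref{the:main}(ii).}
Let agents $1$ and $2$ be one-step agents. Add $k-1$ passive agents that always succeed and $n-k-1$ that always fail. With $q=\sqrt{1-\nuA}$, we have $pq<1$ and
\[
Z=\{(\nu_1,\nu_2)\in[0,1]^2:(1-\nu_1)(1-\nu_2)\le q^2\}.
\]
Let $U=Z\cap\{\nu_1\ge\nu_2\}$ and $W=Z\cap\{\nu_1=\nu_2\}$.

First take $V_1=V_2=1$. The minimum of $J_\infty$ on $W$ is attained at $(1-q,1-q)$. Along the feasible curve $(1-qe^{-t},1-qe^t)$, the first derivative of $J_\infty$ at $t=0$ is zero, and the second is
\[
2pq(1-q)^{p-2}(pq-1)<0.
\]
Thus $\min_UJ_\infty<\min_WJ_\infty$. This remains true when we raise $V_1$ slightly above $1$. A minimizer over $U$ then has $\nu_1>\nu_2$, and exchanging its coordinates gives a feasible point of strictly smaller cost. So (\ref{eq:trap}) holds, and Lemma~\ref{lem:trap} applies. \qed

\paragraph{Proof of Theorem~\ref{the:algorithm}.}
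We first obtain subgradients. If $\bar\nu_i=0$, then $c_i\equiv0$. Otherwise, let $y_i\in(0,1)$ and $s=\bar\nu_iy_i^{1/p}$. A Lagrange multiplier $\lambda$ of (\ref{eq:single}) is a subgradient of $D_i$ at $s$. By the chain rule, $\lambda sD_i(s)^{p-1}/y_i$ lies between the one-sided derivatives of $c_i$ at $y_i$, so it is a subgradient of $c_i$. Multiplying these numbers by the coordinates of a subgradient of $\Phi$, which are nonnegative, gives a subgradient of $\hat J$.

Since $0\le\partial_if\le1$ and $y^{1/p}\ge y$, the set $Y$ contains the cube $[1-\gamma/n,1]^n$. Let $\eta=\varepsilon/(2R)$.

\textit{Part (i).} Choose $y^\circ\in Y$ with $\hat J(y^\circ)\le J^*+\varepsilon/2$, and let $Y_\eta=(1-\eta)y^\circ+\eta Y$. By convexity, $Y_\eta\subseteq Y$ and $\hat J\le J^*+\varepsilon$ on $Y_\eta$. The volume of $Y_\eta$ is at least $(\eta\gamma/n)^n$.

A cut at a facet of the cube keeps all of $Y$. Consider a cut at $y\in(0,1)^n$ with $F(y)<\nuA$. At least $k$ agents have $\bar\nu_i>0$, so $\nabla F(y)\ne0$. The set $\{F\ge F(y)\}$ is convex by Proposition~\ref{prop:convex}, and it contains $Y$. Hence $\nabla F(y)\cdot(y'-y)\ge0$ for all $y'\in Y$, and this cut also keeps $Y$.

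If a zero subgradient occurs, the recorded point is optimal. Otherwise, each iteration multiplies the volume of $E$ by at most $e^{-1/(2(n+1))}$~\cite{grotschel1988}. The initial volume is less than $n^{n/2}$, so the final volume is less than $(\eta\gamma/n)^n$. Some $y'\in Y_\eta$ was therefore removed, and this happened at a recorded point $y$. The subgradient inequality gives $\hat J(y)\le\hat J(y')\le J^*+\varepsilon$. The policies recorded at $y$ are feasible and have $J=\hat J(y)$.

\textit{Part (ii).} We use the following result of Dong et al.~\cite[Theorem 1.2]{dong2022}. Consider a sum of convex $L_0$-Lipschitz functions on $\mathbb R^n$, where the $i$-th function depends on $d_i$ coordinates, and let $m=\sum_id_i$. Given a point within distance $r_0$ of a minimizer, $\mathcal O(m\log(m/\varepsilon_0))$ subgradient queries to individual functions suffice to find a point whose value is within $\varepsilon_0L_0r_0$ of the minimum.

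Let $\sigma=\eta\gamma/n$ and $Y'=Y\cap[0,1-\sigma]^n$. For every $y\in Y$, the point $(1-\eta)y+\eta(1-\gamma/n)\mathbf 1$ lies in $Y'$. Hence $\inf_{Y'}\hat J\le J^*+\varepsilon/2$. Each function $V_ic_i$ is convex and nondecreasing on $[0,1]$, with values in $[0,R]$. Its slopes on $[0,1-\sigma]$ thus lie in $[0,L]$, where $L=R/\sigma$. Extend it from that interval to $\mathbb R$ with slope $0$ on the left and slope $L$ on the right.

Add the penalty $L\sqrt n\,\mathrm{dist}(y,Y')$ to the sum of these extensions. The resulting function equals $\hat J$ on $Y'$, and projecting a point onto $Y'$ does not increase it. Apply the cited result with $m=2n$, $L_0=L\sqrt n$, $r_0=\sqrt n$, and $\varepsilon_0=\varepsilon/(2Ln)$, and project the output onto $Y'$. This gives a point of $Y$ with $\hat J\le J^*+\varepsilon$ after $\mathcal O(n\log(nR/(\gamma\varepsilon)))$ queries. A query to the penalty involves no MDP, and any other query needs at most one single-agent problem. Computing $\bar\nu$, $R$, and the final policies takes $\mathcal O(n)$ further single-agent computations. \qed

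\subsection{Necessity of Quorum Tasks}\label{sec:taskProofs}

\paragraph{Proof of Proposition~\ref{prop:minors}.}
We write $A-a+c$ for $(A\setminus\{a\})\cup\{c\}$. Suppose $\T$ has neither restriction. Let $k\ge1$ be the least size of a member of $\T$, and let $\mathcal B$ be the family of members of size $k$.

Let $A\in\mathcal B$ and $c\notin A$. We claim that $A-a+c$ lies in $\T$ for all $a\in A$ or for none. Otherwise, take $a,b\in A$ with $A-b+c\in\T$ and $A-a+c\notin\T$. Let the agents in $A-a-b$ succeed and those outside $A+c$ fail. The resulting restriction is $a\wedge(b\vee c)$, which proves the claim. We call $c$ \emph{free} for $A$ in the first case and \emph{blocked} for $A$ in the second.

Suppose some $c$ is blocked for a member of $\mathcal B$. As $c$ is relevant, there is a set $I\notin\T$ with $I+c\in\T$. Among the sets $A\in\mathcal B$ for which $c$ is blocked, choose one that minimizes $|I\setminus A|$. Since $I\notin\T$, we can pick $a\in A\setminus I$.

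If some $b\in I\setminus A$ were free for $A$, then $A'=A-a+b$ would lie in $\mathcal B$. As $A'-b+c=A-a+c\notin\T$, the agent $c$ would be blocked for $A'$, contrary to the choice of $A$. So every agent in $C=(I+c)\setminus A$ is blocked for $A$.

The set $(A-a)\cup C$ contains $I+c$ and thus lies in $\T$. Take a minimal $C'\subseteq C$ with $(A-a)\cup C'\in\T$. Its members are blocked, so it contains two distinct agents $b$ and $b'$. Let the agents in $(A-a)\cup(C'-b-b')$ succeed, and let all others except $a,b,b'$ fail. The resulting restriction is $a\vee(b\wedge b')$, a contradiction.

Hence no agent is ever blocked, and $\mathcal B$ is closed under exchanging any member for any non-member. It follows that $\mathcal B$ contains all sets of size $k$, and $\T=\T_k$. \qed

\paragraph{Proof of Theorem~\ref{the:tasks}.}
Quorum tasks have the property by Theorem~\ref{the:main}(i). Any other task has one of the two restrictions in Proposition~\ref{prop:minors}. We realize that restriction with passive agents that always succeed or always fail.

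\textit{Case 1: $a\wedge(b\vee c)$.} Choose $\nu'\in(\nuA,1)$ with $p^2(1-\nu')<1$. Let $a$ be a passive agent that succeeds with probability $\nuA/\nu'$. The constraint now requires $b$ or $c$ to succeed with probability at least $\nu'$. Theorem~\ref{the:main}(ii) gives a non-global local minimum.

\textit{Case 2: $a\vee(b\wedge c)$.} Let all three be one-step agents. Take $V_a=1$ and $V_b=V_c=V$, with $0<V<\nuA^p/2$. Put $m=\max\{\nu_b,\nu_c\}$. Every feasible point has $\nu_a\ge\nuA-m^2$, and so
\[
J_\infty\ge\nuA^p-pm^2+Vm^p.
\]
Since $p<2$, there is $m_0\in(0,1)$ such that the right side exceeds $\nuA^p$ for $0<m\le m_0$. Let $U=Z\cap\{m\le m_0\}$ and $W=Z\cap\{m=m_0\}$. The point $(\nuA,0,0)$ shows that $\min_UJ_\infty=\nuA^p<\min_WJ_\infty$. The feasible point $(0,1,1)$ has cost $2V<\nuA^p$. Thus (\ref{eq:trap}) holds, and Lemma~\ref{lem:trap} applies. \qed

\end{document}
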